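# Exposure-Aware Linear Cascading Bandits: Optimal Regret for Position-Dependent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure-aware cascading bandits reward a click, and penalize a skipped item, according to its position in the recommendation list. Mansoury, Mobasher and van Hoof introduced this reward model and stated a regret bound of $\tilde O(dK\sqrt n)$ for $n$ rounds, lists of length $K$ and $d$-dimensional features. We show that their algorithm can have linear regret under the hypotheses of that bound, and we propose an algorithm with a stronger guarantee. On a catalog of $m$ items, for every reward that depends on the click position and has range $\rho$, its regret is $O(\rho\sqrt{dn\min\{d,\log m\}})$ plus a term independent of $n$ and polylogarithmic in $K$. No condition is placed on the position weights or the penalty. Even for ordinary clicks, this improves the best known bounds, $\tilde O(d\sqrt n)$ and $O(K\sqrt{dn\log(mn)})$, and in that case the algorithm runs in polynomial time. Finally, we prove a lower bound that matches up to an absolute constant, for clicks and for the standard exposure weights, when the dimension, catalog and horizon are large enough.

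## 1 Introduction

A recommender system decides which items are seen. Items near the top of a list collect most of the feedback, and a learning algorithm may keep them there. To counter this *exposure bias*, Mansoury, Mobasher and van Hoof [1] changed the reward of linear cascading bandits [2, 3] so that it depends on position. For instance, a click near the bottom may be worth more than a click at the top.

**Problem definition.** We ask how much regret is needed to learn under such a reward. Throughout, the catalog is fixed and attraction probabilities are linear in known features, as in [1].

**Research gap.** Theorem 1 of [1] states the rate $\tilde O(dK\sqrt n)$ of Zong et al. [3], under a condition linking the weights to the penalty. For ordinary clicks, two incomparable improvements are known. Variance-aware algorithms remove the factor $K$ but remain linear in $d$ [5, 6]. RecurRank, which covers a wider class of click models, obtains $\sqrt d$ but keeps $K$ [4].

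| Work | Reward | Leading term of the regret |
|---|---|---|
| Zong et al. [3]; also stated in [1] | clicks | $\tilde O(dK\sqrt n)$ |
| Li, Lattimore and Szepesvári [4] | clicks | $O(K\sqrt{dn\log(mn)})$ |
| Vial et al. [5] | clicks | $\tilde O(\sqrt{d(d+K)n})$ |
| Liu et al. [6] | clicks | $\tilde O(d\sqrt n)$ |
| **This paper** | any position-dependent reward in $[0,1]$ | $O(\sqrt{dn\min\{d,\log m\}})$ |

For changing contexts, Choi, Lee and Oh [7] refine the rate $\tilde O(d\sqrt n)$ by an instance-dependent factor. Rewards that decrease with position appear in [8, 9]. Exposure-aware rewards may instead increase with position. A more attractive item can then lower the value of a list, so ranking by upper confidence bounds is no longer justified.

**Contributions and findings.** Our main result, Theorem 1, is the last row of the table. Its leading term contains neither $K$ nor $\log n$. Theorem 2 gives the matching lower bound. Proposition 1 shows that the algorithm of [1] has to be changed to obtain any sublinear bound under the hypotheses stated there.

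We build on phased elimination with optimal design [4, 11] and on variance weighting for cascades [5, 6]. We use median-of-means estimation as analyzed in [12]. Calibrating each phase's confidence to the cost of its failure removes the horizon logarithm for ordinary linear bandits in [10], and we use the same idea.

The new ingredients concern the cascade:

- A randomized probe realizes a known design, although examination probabilities are unknown.
- A contraction inequality for the uncertainty of a list allows a warm-up of only $O(\log K)$ stages.
- Eliminating patterns of ranks reduces the design problem to bipartite matching.

## 2 Background

### 2.1 Cascading bandit

There are $m\ge 2$ items with known features $x_i\in\mathbb R^d$ and unknown attraction probabilities $\omega_i=\langle x_i,\theta^*\rangle\in[0,1]$. A *list* consists of $K\le m$ distinct items in order.

In round $t$ the agent displays a list $\mathcal L_t$. Items attract the user independently across items and rounds. The user examines the list from the top and stops at the first attractive item. The agent observes its position $C_t$, with $C_t=K+1$ if there is none.

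A *reward* is a known function $r:\{1,\dots,K+1\}\to\mathbb R$ with range $\rho=\max r-\min r>0$. If the positions have attraction probabilities $p_1,\dots,p_K$, the expectation of $r(C_t)$ is

$$f(p_1,\dots,p_K)=r(1)+\sum_{k=1}^K\big(r(k+1)-r(k)\big)\prod_{j\le k}(1-p_j).\tag{1}$$

For $w\in[0,1]^m$, write $f(\mathcal L,w)=f(w_{\mathcal L(1)},\dots,w_{\mathcal L(K)})$, and let $f^*=\max_{\mathcal L}f(\mathcal L,\omega)$. The $n$-step regret is

$$R(n)=\mathbb E\sum_{t=1}^n\big(f^*-f(\mathcal L_t,\omega)\big).$$

The *click reward* $r(k)=\mathbf 1[k\le K]$ gives the regret defined in [1]. We set

$$\Lambda=\min\{d,\log(2m)\}\ge1,\qquad J=1+\lceil\log_2K\rceil .$$

### 2.2 Exposure-aware rewards

The model of [1] gives weight $F_k\ge0$ to a click at position $k$, and weight $-\gamma F_k$ to an examined but unclicked item there, where $\gamma\ge0$. Its three weight functions are logarithmic ($\log(1+k)$), exponential ($\beta^{k-1}$ with $0<\beta\le1$) and linear ($\beta k$). With $P_k=\prod_{j<k}(1+\gamma F_j)$, the product formula of [1] for the reward of a round becomes

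$$r(k)=1-(1-F_k)P_k\quad(k\le K),\qquad r(K+1)=1-P_{K+1}.\tag{2}$$

Theorem 1 of [1] assumes $\|\theta^*\|\le1$, $\gamma\le1/F_k-1$ for all $k$, and a lower bound on an exploration parameter $\alpha$. The algorithm there regresses the weighted feedback on the features. Its proof, however, uses a confidence bound for unweighted clicks.

**Proposition 1.** *There is an instance satisfying the hypotheses of Theorem 1 of [1] on which Algorithm 1 of [1] has regret $n/8-O(\log n)$.*

*Proof.* Take $d=K=1$, $x_1=1$, $x_2=1/2$, $\theta^*=1/4$, $F_1=1/2$ and $\gamma=1$. Set the regularizer and learning rate to 1, and take the smallest permitted $\alpha$, which is $O(\sqrt{\log n})$.

After $t$ rounds, item $i$ has score $x_i(B_t+\alpha\sqrt{M_t})/M_t$, where $1\le M_t\le1+t$. Displaying item $i$ changes $B_t$ by $\pm x_i/2$, with mean $x_i(2\omega_i-1)/2\le-3/16$. The Azuma–Hoeffding inequality gives $\mathbb P(B_t>-t/8)\le e^{-t/128}$.

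For $t>128\alpha^2$, outside this event both scores are negative, so item 2 is displayed. Each such round costs $1/8$, under the click reward and under (2). ∎

Our algorithm therefore estimates attraction from raw clicks and uses the exposure weights only to compare lists.

### 2.3 Probabilistic tools

Besides the inequalities of Hoeffding and McDiarmid, we use two standard facts.

**(F1) Symmetrization and contraction [14].** Let $Z_1,\dots,Z_N$ be i.i.d., let $\varsigma_j$ be independent uniform signs, and let $\phi$ be $b$-Lipschitz. For a separable function class $\mathcal H$ and either choice of sign,

$$\mathbb E\sup_{g\in\mathcal H}\pm\Big(\frac1N\sum_j\phi(g(Z_j))-\mathbb E\phi(g(Z_1))\Big)\le2b\,\mathbb E\sup_{g\in\mathcal H}\frac1N\sum_j\varsigma_jg(Z_j).$$

**(F2) Brascamp–Lieb [15].** If the density of $z$ is $e^{-a\|z\|^2}$ times a log-concave function, with $a>0$, then $\operatorname{Var}\langle u,z\rangle\le\|u\|^2/(2a)$ for every $u$.

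## 3 Exposure-Aware Rank Elimination

**Patterns.** Let $w_{(1)}\ge\dots\ge w_{(m)}$ be the sorted entries of $w$. A *pattern* $\sigma$ is a sequence of $K$ distinct ranks, with value $f(\sigma,w)=f(w_{(\sigma_1)},\dots,w_{(\sigma_K)})$. Sorting the items by $w$ turns $\sigma$ into a list, which *realizes* $\sigma$ under $w$.

A set $\Sigma$ of patterns is *sufficient* if it contains an optimal pattern for every $w\in[0,1]^m$. Explicit sufficient sets exist:

1. For any $r$, the at most $(K+1)!$ patterns whose unused ranks are consecutive suffice. By continuity, it is enough to check this when $w$ has distinct entries. Take an optimal pattern with the smallest rank sum, and suppose a used rank has unused ranks on both sides. Since $f$ is affine in each coordinate, optimality forces zero slope in that coordinate. We could then reduce the rank sum, a contradiction.
2. If $r$ is nondecreasing on $\{1,\dots,K\}$, then (1) shows that any set of items is best arranged by increasing attraction. So $K+1$ of these patterns suffice. This covers logarithmic and linear weights with $\gamma=0$, the value used in the baseline comparison of [1].
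3. If $r$ is nonincreasing on $\{1,\dots,K+1\}$, then by (1) the single pattern $(1,\dots,K)$ suffices. This covers clicks, and exponential weights with any $\gamma\ge0$.

**Boxes.** The algorithm maintains a box $\mathcal B=\prod_i[L_i,H_i]\subseteq[0,1]^m$ with widths $\Delta_i=H_i-L_i$. Rank $j$ has the interval $[L_{(j)},H_{(j)}]$, which contains $w_{(j)}$ for every $w\in\mathcal B$.

A list is *compatible* with $\sigma$ if, for each $k$, the interval of its $k$-th item meets the interval of rank $\sigma_k$. Any list that realizes $\sigma$ under some $w\in\mathcal B$ is compatible with $\sigma$. When the box shrinks, so does the set of compatible lists.

A *sequence* $A=(a_1,a_2,\dots)$ has at most $K$ distinct items, and $A_{>j}$ is its part after position $j$. Define

$$S_k(A)=\prod_{j<k}(1-H_{a_j}),\qquad D(A)=\sum_kS_k(A)\Delta_{a_k}.$$

We call $D(A)$ the *uncertainty* of $A$. We define $S_k(\sigma)$ and $D(\sigma)$ in the same way from the rank intervals.

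### 3.1 Algorithm for learning the box

The subroutine takes a family $\mathcal A$ of nonempty sequences, each attached to a list that begins with it. Let $V$ be the span of the features occurring in $\mathcal A$. Inverses and determinants below are taken on $V$. Put

$$v_i=H_i+\frac1K,\qquad h_i=1-(1-H_i)^{3/2},\qquad \Gamma(A)=\sum_kS_k(A)^{3/2}\,\frac{x_{a_k}x_{a_k}^\top}{v_{a_k}}.$$

> **Refine$(\mathcal A,\eta,\delta)$**
>
> 1. Find a distribution $\pi$ on $\mathcal A$ such that $M=\sum_A\pi(A)\Gamma(A)$ is invertible and
> $$\operatorname{tr}(M^{-1}\Gamma(A))\le12d\quad\text{for all }A\in\mathcal A.\tag{3}$$
> 2. Set $\zeta=\eta/(12\sqrt d)$, $s=\lceil1280/\zeta^2\rceil$ and $q=\lceil8(\Lambda+\log(1/\delta))\rceil$. Run $q$ groups of $s$ independent *probes*. In each probe:
>    - Draw $A\sim\pi$ and independent $\xi_k\sim\mathrm{Ber}(h_{a_k})$. Let $T$ be the first $k$ with $\xi_k=1$, or $|A|$ if there is none.
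>    - Display the list attached to $A$ repeatedly until position $T$ is examined.
>    - For $k\le T$, let $y_k\in\{0,1\}$ be the outcome of the first examination of position $k$ in this probe. Record $Y=M^{-1/2}\sum_{k\le T}x_{a_k}y_k/v_{a_k}$.
> 3. For each item $i$ occurring in $\mathcal A$, let $\hat\omega_i$ be a median of the $q$ group averages of $\langle M^{-1/2}x_i,Y\rangle$. Its new endpoints are $\hat\omega_i\pm\zeta\|x_i\|_{M^{-1}}$, each projected onto its old interval.

The exponent $3/2$ makes deep probes rare enough to keep their expected cost constant, while still sampling deep positions often enough.

### 3.2 Algorithm for selecting lists

Let $\epsilon_\ell=2^{-\ell}/40$, and let $\ell_*$ be the smallest nonnegative integer with $4^{\ell_*}\ge n/(d\Lambda)$.

> **Algorithm 1** (stopped after $n$ rounds)
>
> Start with $\mathcal B=[0,1]^m$ and a sufficient set $\Sigma$.
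>
> *Warm-up.* For $j=0,\dots,J-1$, call Refine$(\mathcal A,\epsilon_0/2,2^{-\ell_*}/J)$. Here $\mathcal A$ contains all nonempty sequences of length at most $\min\{2^j,K\}$, padded arbitrarily to lists.
>
> *Phases.* For $\ell=0,\dots,\ell_*$:
>
> 1. Delete each pattern whose value $f(\sigma,H)$ is more than $6\rho\epsilon_\ell$ below the best value among the remaining patterns.
> 2. If $\ell=\ell_*$, display a list compatible with a remaining pattern until the end.
> 3. Otherwise, for each remaining $\sigma$, let $k_\sigma$ be the largest $k\le K$ with $S_k(\sigma)\ge6\epsilon_\ell$. Put into $\mathcal A$ the length-$k_\sigma$ prefixes of all lists compatible with $\sigma$, each attached to one such list. Call Refine$(\mathcal A,\epsilon_\ell/4,4^{\ell-\ell_*})$.

The families $\mathcal A$ are never enumerated. Step 2 of the proof below constructs $\pi$ directly.

## 4 Analysis of regret upper-bound

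**Theorem 1.** *There is an absolute constant $c_1$ such that, for every catalog, every $\theta^*$ with $\omega\in[0,1]^m$, every reward $r$ and every $n$, Algorithm 1 satisfies*

$$R(n)\le c_1\rho\Big(\sqrt{dn\Lambda}+dJ(\Lambda+\log J)\Big).$$

*It uses a number of real arithmetic operations polynomial in $m$, $d$, $n$ and $|\Sigma|$.*

The theorem needs no norm bounds and applies to (2) for all weights and penalties. The first term dominates once $n\ge d\Lambda J^4$. The running time is polynomial in cases 2 and 3 of Section 3, and polynomial for fixed $K$ in general.

In case 3 the algorithm never consults $r$. The proof then gives the same bound for changing rewards $r_t$, even adaptively chosen ones, provided each is nonincreasing and has range at most $\rho$.

### 4.1 Proof of Theorem 1

Primes denote quantities for a smaller box $\mathcal B'\subseteq\mathcal B$.

**Lemma 1.** *For every sequence $A$:*

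*(a) If two attraction vectors lie in the intervals along $A$, their click-position laws are within total variation distance $D(A)$. The same holds for patterns.*

*(b) $D'(A)\le D(A)$, and $D$ is subadditive under concatenation.*

*(c) $D'(A)\le\sum_kS_k(A)\Delta'_{a_k}+D(A)\max_{j\ge1}D(A_{>j})$.*

*Proof.* Draw independent uniform variables $u_k\in[0,1]$. Under an attraction vector $p$, let the click be at the first $k$ with $u_k\le p_k$. This position varies with $p$ in the given intervals exactly when the first $k$ with $u_k\le H_{a_k}$ exists and has $u_k>L_{a_k}$. That event has probability $D(A)$. This proves (a) and monotonicity. Subadditivity follows from $S_k\le1$.

Telescoping $S'_k-S_k$ gives, for any numbers $b_k$,

$$\sum_kS'_kb_k=\sum_kS_kb_k+\sum_jS_j(H_{a_j}-H'_{a_j})\sum_{k>j}b_k\prod_{j<l<k}(1-H'_{a_l}).\tag{4}$$

Take $b_k=\Delta'_{a_k}$. The inner sum is $D'(A_{>j})\le D(A_{>j})$, and $H_i-H_i'\le\Delta_i$. This proves (c). ∎

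**Lemma 2.** *Suppose $D\le\epsilon_0$ on all sequences, and $D\le\epsilon$ on all lists compatible with $\sigma$. Let $\mathcal L$ be such a list and let $w\in\mathcal B$. Then the click-position law of $\mathcal L$ under $w$ is within total variation distance $3\epsilon$ of the law of $\sigma$ under $H$.*

*Proof.* Let $\bar D(A)=\sum_k\Delta_{a_k}\prod_{j<k}(1-L_{a_j})$, and let $\bar D_{\max}$ be its maximum over all sequences. Identity (4), with $H'=L$ and $b_k=\Delta_{a_k}$, gives $\bar D(A)\le D(A)(1+\bar D_{\max})$. Hence $\bar D_{\max}\le1$ and $\bar D\le2D$.

For $t\in[0,1]$, put $w^t=L+t(H-L)$. Let $\mathcal L^t$ realize $\sigma$ under $w^t$, chosen piecewise constant in $t$. Differentiating $w^t_{(\sigma_k)}$ gives

$$D(\sigma)=\int_0^1\sum_kS_k(\sigma)\Delta_{\mathcal L^t(k)}\,dt\le\int_0^1\bar D(\mathcal L^t)\,dt\le2\epsilon,$$

where the first inequality holds because $L_{\mathcal L^t(j)}\le w^t_{(\sigma_j)}\le H_{(\sigma_j)}$, and the second because $\mathcal L^t$ is compatible with $\sigma$.

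Now choose $p_k$ in the intersection of the intervals of item $\mathcal L(k)$ and rank $\sigma_k$. By Lemma 1(a), the law under $p$ is within $\epsilon$ of the first law and within $2\epsilon$ of the second. ∎

**Lemma 3.** *Consider a call of Refine with a design satisfying (3).*

*(a) Whatever the observations, $\mathcal B'\subseteq\mathcal B$, and every $A\in\mathcal A$ satisfies*

$$D'(A)\le\eta+D(A)\max_{j\ge1}D(A_{>j}).$$

*(b) If $\omega\in\mathcal B$, the call lasts $O(d(\Lambda+\log(1/\delta))/\eta^2)$ rounds in expectation, and $\omega\in\mathcal B'$ with probability at least $1-\delta$.*

*Proof.* (a) Since $1-\sqrt{1-u}\ge u/2$, we have $S_k^{1/2}H_{a_k}\le2(S_k^{1/2}-S_{k+1}^{1/2})$. Thus $\sum_kS_k^{1/2}v_{a_k}\le3$. Also $\Delta'_i\le2\zeta\|x_i\|_{M^{-1}}$. By Cauchy–Schwarz and (3),

$$\sum_kS_k\Delta'_{a_k}\le2\zeta\Big(\sum_kS_k^{1/2}v_{a_k}\Big)^{1/2}\operatorname{tr}\big(M^{-1}\Gamma(A)\big)^{1/2}\le12\zeta\sqrt d=\eta.$$

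Now apply Lemma 1(c).

(b) *Duration.* Given $A$, we have $\mathbb P(T\ge k)=S_k^{3/2}$ for $k\le|A|$. Since $S_k$ is nonincreasing, $\mathbb P(S_T\le u)\le u^{3/2}$. Each display reaches position $T$ with probability at least $S_T$. The expected length of a probe is therefore at most

$$\mathbb E[1/S_T]\le1+\int_1^\infty u^{-3/2}\,du=3.$$

The call lasts at most $3qs$ rounds in expectation.

*Moments.* Give each position its own i.i.d. stream of outcomes, read once per examination. The $y_k$ are the first entries of these streams. So, given $A$ and $\xi$, they are independent Bernoulli variables with means $p_k=\omega_{a_k}$. It follows that $\mathbb EY=M^{-1/2}M\theta^*$, and hence $\langle M^{-1/2}x_i,\mathbb EY\rangle=\omega_i$ whenever $x_i\in V$.

Fix a unit vector $e\in V$ and put $g_k=\langle e,M^{-1/2}x_{a_k}\rangle/v_{a_k}$. Since $p_k\le v_{a_k}$, the definition of $M$ gives $\mathbb E\sum_{k\le T}g_k^2p_k\le1$. Therefore

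$$\mathbb E\langle e,Y\rangle^2\le1+\mathbb E\Big(\sum_{k\le T}g_kp_k\Big)^2.$$

Let $b_k=g_kp_k/h_{a_k}$, with $0/0=0$. Since $h_{a_k}\ge p_k$, we have $b_k^2h_{a_k}\le g_k^2p_k$. Write

$$\sum_{k\le T}g_kp_k=\sum_{k\le T}b_k\xi_k-\sum_{k\le T}b_k(\xi_k-h_{a_k}).$$

The first sum has at most one nonzero term, and the second is a stopped martingale. Each has second moment at most $\mathbb E\sum_{k\le T}b_k^2h_{a_k}\le1$. Hence $\mathbb E\langle e,Y\rangle^2\le5$.

*Confidence.* Let $Z_1,\dots,Z_q$ be the centered group averages of $Y$. For every unit $e\in V$,

$$\mathbb E\langle e,Z_j\rangle^2\le5/s\le(\zeta/16)^2.$$

It suffices to show that, in each unit direction $e$ proportional to some $M^{-1/2}x_i$, fewer than half of the groups have $|\langle e,Z_j\rangle|>\zeta$.

If $\Lambda=\log(2m)$, the inequalities of Chebyshev and Hoeffding bound the failure probability by $me^{-q/8}\le\delta$.

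If $\Lambda=d$, let

$$U=\sup_{\|e\|=1}\frac1q\sum_j\min\{1,|\langle e,Z_j\rangle|/\zeta\}.$$

By (F1) and $q\ge d$,

$$\mathbb EU\le\frac1{16}+\frac2{\zeta q}\mathbb E\Big\|\sum_j\varsigma_jZ_j\Big\|\le\frac1{16}+\frac18\sqrt{\frac dq}\le\frac3{16}.$$

McDiarmid's inequality gives $\mathbb P(U>7/16)\le e^{-q/8}\le\delta$. ∎

We now prove the theorem in four steps.

**Step 1: uncertainty halves in each phase.** This step holds for all observations.

We claim that after warm-up call $j$, every sequence of length at most $2^j$ has $D\le\epsilon_0$. For $j=0$ this is Lemma 3(a), since the suffix is empty. Before the next call, subadditivity gives $D\le2\epsilon_0$ on sequences up to twice as long. After that call, their uncertainty is at most $\epsilon_0/2+4\epsilon_0^2\le\epsilon_0$. So from the end of the warm-up onward, all sequences have $D\le\epsilon_0$.

Next we claim that, at the start of phase $\ell$,

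$$D(\mathcal L)\le\epsilon_\ell\quad\text{for every list compatible with a remaining pattern.}\tag{5}$$

This holds for $\ell=0$. Assume it for $\ell<\ell_*$. Let $\mathcal L$ be compatible with a surviving $\sigma$, and let $A$ be its prefix of length $k_\sigma$. Lemma 3(a) gives $D'(A)\le\epsilon_\ell/4+\epsilon_\ell\epsilon_0$.

If $k_\sigma<K$, Lemma 2 with $w=H'$ gives

$$S'_{k_\sigma+1}(\mathcal L)\le S_{k_\sigma+1}(\sigma)+3\epsilon_\ell\le9\epsilon_\ell.$$

The suffix then contributes at most $9\epsilon_\ell\epsilon_0$ to $D'(\mathcal L)$. In all cases,

$$D'(\mathcal L)\le\epsilon_\ell/4+10\epsilon_\ell\epsilon_0=\epsilon_{\ell+1}.$$

The sets of compatible lists only shrink, so (5) follows.

**Step 2: computing the designs.** Given an invertible $M$, put $b_i=\|x_i\|_{M^{-1}}^2/v_i$ for items occurring in $\mathcal A$, and $b_i=0$ otherwise. Then

$$\operatorname{tr}(M^{-1}\Gamma(A))=\sum_kS_k(A)^{3/2}b_{a_k}.$$

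We first show that this can be maximized over $\mathcal A$ within a factor of 6.

In the warm-up, the objective equals $\sum_kb_{a_k}\prod_{j<k}(1-h_{a_j})$. Exchanging neighbors shows that some optimal sequence is sorted by decreasing $b_i/h_i$, with items having $h_i=0$ first. Dynamic programming over the sorted items and the number of free slots then finds it, as in [13].

In phase $\ell$, (5) and Lemma 2 give $|S_k(A)-S_k(\sigma)|\le3\epsilon_\ell$ for each prefix $A$ arising from $\sigma$. Thus $S_k(A)/S_k(\sigma)\in[1/2,3/2]$ for $k\le k_\sigma$. For each $\sigma$, compute a maximum-weight matching of all $K$ positions to items, allowing the edge $(k,i)$ when the intervals of rank $\sigma_k$ and item $i$ meet. Give that edge the weight $\mathbf 1[k\le k_\sigma]S_k(\sigma)^{3/2}b_i$. The best resulting prefix is optimal within a factor $3^{3/2}<6$.

To construct $\pi$, choose for each occurring item one sequence containing it. Use singletons in the warm-up, and matchings with a forced edge in the phases. Start from the uniform mixture of these sequences. While the approximate maximizer $A$ has trace above $2d$, update the mixture so that

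$$M\leftarrow\frac{M+\Gamma(A)/(2d)}{1+1/(2d)}.$$

Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, each update multiplies $\det M$ by at least $2e^{-1/2}>1.2$.

Let $X_0$ be the sum of $x_ix_i^\top$ over the occurring items. Initially $M\succeq(3\epsilon_{\ell_*})^{3/2}X_0/(2m)$, and always $M\preceq KX_0$. So the procedure stops after $O(d\log(mn))$ updates, and then (3) holds. The design for phase $\ell$ uses (5) only at phase $\ell$, so the induction in Step 1 is not circular. This also proves the running time.

**Step 3: surviving lists are nearly optimal.** Suppose $\omega\in\mathcal B$ at the start of phase $\ell$. The boxes are nested, so $\omega$ also belonged to all earlier ones. By (5) and Lemma 2, every list compatible with a remaining $\sigma$ satisfies

$$|f(\mathcal L,\omega)-f(\sigma,H)|\le3\rho\epsilon_\ell.$$

This includes the list realizing $\sigma$ under $\omega$. Hence each remaining pattern has $f(\sigma,H)\le f^*+3\rho\epsilon_\ell$, while an optimal one has $f(\sigma,H)\ge f^*-3\rho\epsilon_\ell$. By induction, an optimal pattern survives.

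After the deletion, every compatible list is therefore within $12\rho\epsilon_\ell\le\rho2^{-\ell}$ of $f^*$. All lists displayed later are among these, even if a later box loses $\omega$.

**Step 4: summing the regret.** If $n\le d\Lambda$, then $R(n)\le\rho n\le\rho\sqrt{dn\Lambda}$. Otherwise,

$$\sqrt{n/(d\Lambda)}\le2^{\ell_*}\le2\sqrt{n/(d\Lambda)}.$$

Say that a call *fails* if it starts with $\omega\in\mathcal B$ and ends with $\omega\notin\mathcal B$. At most one call fails. Consider the rounds after a failure, together with the final phase when no call fails. By Lemma 3(b) and Step 3, their expected regret is at most

$$\rho n\Big(2^{-\ell_*}+\sum_{\ell<\ell_*}4^{\ell-\ell_*}2^{-\ell}+2^{-\ell_*}\Big)\le3\rho\sqrt{dn\Lambda}.$$

All other rounds belong to calls that start with $\omega\in\mathcal B$. Up to an absolute constant, such calls in the phases cost at most

$$\rho\sum_{\ell<\ell_*}2^{-\ell}\,d(\Lambda+\ell_*-\ell)4^\ell=O(\rho d\Lambda2^{\ell_*})=O(\rho\sqrt{dn\Lambda}).$$

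Those in the warm-up cost $O(\rho dJ(\Lambda+\log J+\log2^{\ell_*}))$. Finally, $J\log2^{\ell_*}\le J\log J+2^{\ell_*}$ and $d2^{\ell_*}\le2\sqrt{dn\Lambda}$. Adding the three contributions proves Theorem 1. ∎

## 5 Analysis of regret lower-bound

In this section we assume that receiving no click is a worst outcome, and subtract a constant so that $r(K+1)=0\le r(k)\le\rho$. This covers (2), since $P_{K+1}-(1-F_k)P_k\ge0$. Define

$$G(p)=\max_{0\le p_1,\dots,p_K\le p}f(p_1,\dots,p_K),\qquad\kappa=\max_{0\le p\le1/4}\big(G(2p)-G(p)\big).$$

The function $G$ is continuous and nondecreasing. Its defining maximum is attained with every $p_k\in\{0,p\}$.

Call the following rewards *standard*:

- the click reward;
- the reward (2) with $\gamma=0$ and any of the three weight functions;
- the reward (2) with linear weights, $\beta K\le1$ and any $\gamma\ge0$.

For $K\ge2$, these include every choice of the three weight functions and $\gamma\ge0$ allowed by Theorem 1 of [1].

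**Theorem 2.** *We have $\kappa\ge\rho/(4J)$ for every reward as above, and $\kappa\ge\rho/80$ for standard rewards.*

*There are also absolute constants $c_2,\lambda_0>0$ with the following property. Suppose that*

$$\lambda:=\min\Big\{d,\log\frac m{Kd^2}\Big\}\ge\lambda_0,\qquad\rho/\kappa\le d^2,\qquad n\ge d\lambda.$$

*Then there is a catalog with $\|x_i\|\le1$ on which every algorithm has*

$$R(n)\ge c_2\kappa\sqrt{dn\lambda}$$

*for some $\theta^*$ with $\|\theta^*\|\le1$ and $\omega\in[0,1]^m$.*

Suppose $d$ exceeds an absolute constant, $m\ge K^2d^4$ and $n\ge d\Lambda J^4$. Then $\Lambda/4\le\lambda\le\Lambda$. By Theorems 1 and 2, the minimax regret of every standard reward is

$$\Theta\Big(\rho\sqrt{dn\min\{d,\log m\}}\Big),$$

with constants independent of $K$ and of the weights.

### 5.1 Proof of Theorem 2

We first bound $\kappa$. We then build a catalog by random coding, in the spirit of channel resolvability [16].

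**Step 1: bounds on $\kappa$.** We have $G(p)\le p\sum_kr(k)$ and $G(1/2)\ge\rho/2$. So $G$ rises by at least $\rho/4$ over the $J$ doublings from $2^{-J-1}$ to $1/2$. This gives $\kappa\ge\rho/(4J)$.

Let $h=\#\{k:r(k)\ge\rho/4\}$, and suppose $\sum_kr(k)\le2h\rho$. Then

$$G\Big(\frac1{2h}\Big)\ge\frac\rho4(1-e^{-1/2}),\qquad G\Big(\frac1{64h}\Big)\le\frac\rho{32}.$$

These points are five doublings apart, so $\kappa\ge\rho/80$.

The supposition holds whenever $h\ge K/2$. This covers clicks and, by concavity, logarithmic and linear weights with $\gamma=0$. For exponential weights with $\gamma=0$, either $h=K$ or $\beta^h<1/4$. In the second case, summing in blocks of $h$ gives $\sum_kr(k)\le4h\rho/3$.

For linear weights with $\beta K\le1$, the normalized reward is $r(k)=P_{K+1}-P_k+F_kP_k$. Hence $\rho\le P_{K+1}-1+F_K$. The increments of $P_k$ are nondecreasing, so

$$r(k)\ge\frac{K+1-k}K(P_{K+1}-1)+\frac kKF_K.$$

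Both fractions are at least $1/4$ for at least $K/2$ positions, so again $h\ge K/2$.

**Step 2: the catalog.** Put

$$d'=d-1,\quad B=e^{\lambda/1000},\quad W=\frac{d'\log B}{60},\quad N=\lceil(Bd\lambda)^2\rceil,\quad\varepsilon=\sqrt{W/n}.$$

For large enough $\lambda_0$, we have $\log B\ge20$, $W\ge1$, $\varepsilon\le1/4$, $K(N+1)\le m$ and $N\le e^{d'/200}$.

Let $\mu$ be the Gaussian law $\mathcal N(0,I_{d'}/(2d'))$ conditioned on the unit ball, an event of probability at least $1/2$. Let $\mathcal H$ consist of the functions

$$g(z)=\sum_{q\ge0}\langle U_q,z^{\otimes q}\rangle,\qquad\|U_q\|\le200W2^{-q},$$

where the norm is the Euclidean norm on tensors. We claim that there are $z_1,\dots,z_N$ in the unit ball with

$$\|z_j\|^2\ge\tfrac14,\qquad\langle z_i,z_j\rangle\le\tfrac18\quad(i\ne j),\tag{6}$$

$$\frac1N\sum_j\min\{e^{g(z_j)},B\}\ge\int\min\{e^g,B\}\,d\mu-\frac1{10}\quad\text{for all }g\in\mathcal H.\tag{7}$$

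Draw the points independently from $\mu$. By chi-square and Gaussian tail bounds, (6) fails with probability at most $2Ne^{-d'/16}+2N^2e^{-d'/64}<1/2$.

For each $q$, we have $\mathbb E\|N^{-1}\sum_j\varsigma_jz_j^{\otimes q}\|\le N^{-1/2}$. The map $u\mapsto\min\{e^u,B\}$ is $B$-Lipschitz. So by (F1), the supremum over $g$ of the integral minus the average in (7) has expectation at most $800BW/\sqrt N\le1/20$. This supremum is nonnegative, so (7) fails with probability at most $1/2$. The claim follows.

The catalog has $K$ copies of each feature $(1,z_j)/\sqrt2$. The remaining items, at least $K$ of them, have feature zero.

**Step 3: a list is good for few parameters.** Let $u=(1+\varepsilon/4)/(1+\varepsilon/8)$, so that $\log u\ge\varepsilon/10$. The doubling that attains $\kappa$ is covered by at most $8/\varepsilon$ multiplications by $u$. Hence some $p_1\in(0,1/2]$ satisfies

$$G(up_1)-G(p_1)\ge\kappa\varepsilon/8.$$

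Set $p_0=p_1/(1+\varepsilon/8)$ and $\theta_z=\sqrt2p_0(1,\varepsilon z)$ for $\|z\|\le1$. Then $\|\theta_z\|\le1$. Under $\theta_z$, copies of $z_i$ have attraction

$$p_0(1+\varepsilon\langle z_i,z\rangle)\in[3p_0/4,\,5p_0/4]\subset(0,5/8].$$

Under $\theta_{z_j}$, (6) shows that copies of $z_j$ have attraction at least $up_1$, and all other items at most $p_1$. Using copies of $z_j$ and zero items gives $f^*\ge G(up_1)$.

For a list $\mathcal L$, let $s_k$ count the nonzero items before position $k$. Let $e_j(\mathcal L)$ be the sum of $(1-3p_0/4)^{s_k}$ over positions holding copies of $z_j$. Then $\sum_je_j(\mathcal L)\le2/p_0$. Lowering those copies' attraction to $p_1$ and applying Lemma 1(a) shows that, under $\theta_{z_j}$,

$$f(\mathcal L,\omega)\le G(p_1)+\rho p_0\varepsilon\, e_j(\mathcal L).$$

The set $\mathcal J(\mathcal L)=\{j:\rho p_0e_j(\mathcal L)>\kappa/16\}$ has at most $32\rho/\kappa\le32d^2$ elements. For $j\notin\mathcal J(\mathcal L)$, displaying $\mathcal L$ costs at least $\kappa\varepsilon/16$ under $\theta_{z_j}$.

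**Step 4: information under the continuous prior.** We will bound the regret averaged over $j$, so we may assume the algorithm is deterministic. Draw $z\sim\mu$ and run the algorithm under $\theta_z$. Let $\tau$ be the transcript, $Q$ its marginal law, and $\Xi_\tau$ the posterior density with respect to $\mu$. Thus $\mathbb P_z(\tau)=Q(\tau)\Xi_\tau(z)$.

The expected number of examinations of nonzero items is at most $4n/(3p_0)$. Every likelihood factor is positive and affine in $z$, so (F2) applies to each successive posterior with $a=d'$.

Let $w$ be the attraction of the next examined nonzero item, and $\bar w$ its posterior mean. Bounding relative entropy by chi-square divergence, this examination carries information at most

$$\frac{\operatorname{Var}w}{\bar w(1-\bar w)}\le\frac{p_0^2\varepsilon^2/(2d')}{(3p_0/4)(3/8)}\le\frac{2p_0\varepsilon^2}{d'}.$$

By the chain rule, $\mathbb E\log\Xi_\tau(z)\le3W/d'=(\log B)/20$. The negative part of $\log\Xi_\tau(z)$ has expectation at most $1/e$. Markov's inequality gives $\mathbb P(\Xi_\tau(z)>B)\le1/10$, and therefore

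$$\mathbb E_Q\int\min\{\Xi_\tau,B\}\,d\mu\ge9/10.\tag{8}$$

**Step 5: most log-posteriors lie in $\mathcal H$.** Suppose the $s$-th examination of a nonzero item concerns $z_{i_s}$ and has outcome $y_s$. Put $a_s=\varepsilon z_{i_s}(y_s-p_0)/(1-p_0)$. Then $\|a_s\|\le1/4$, and for a normalizing constant $b$,

$$\log\Xi_\tau(z)=b+\sum_s\log(1+\langle a_s,z\rangle).$$

Given $z$ and the past, $\mathbb E\|a_s\|^2\le\frac{13}4p_0\varepsilon^2$ and $\|\mathbb Ea_s\|\le2p_0\varepsilon^2$. Summing, and splitting $\sum_sa_s$ into its drift and a martingale, gives

$$\mathbb E\sum_s\|a_s\|^2\le5W,\qquad\mathbb E\Big\|\sum_sa_s\Big\|\le\tfrac83W+\sqrt{5W}\le5W.$$

So, with $Q$-probability at least $9/10$, we have $\sum_s\|a_s\|^2+\|\sum_sa_s\|\le100W$.

On this event, the inequality $|\log(1+t)-t|\le t^2$ for $|t|\le1/4$ bounds the sum of logarithms by $100W$ in absolute value. Hence $|b|\le100W$. The power series of $\log\Xi_\tau$ has $U_0=b$, $U_1=\sum_sa_s$, and

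$$\|U_q\|=\frac1q\Big\|\sum_sa_s^{\otimes q}\Big\|\le\frac{100W4^{2-q}}q\le200W2^{-q}\qquad(q\ge2).$$

Thus $\log\Xi_\tau\in\mathcal H$ on this event.

**Step 6: conclusion.** The integral in (8) is always at most 1. Combining (7), (8) and Step 5 gives

$$\frac1N\sum_j\mathbb E_Q\min\{\Xi_\tau(z_j),B\}\ge7/10.$$

For each round $t$,

$$\mathbb P_{z_j}\big(j\in\mathcal J(\mathcal L_t)\big)\le B\,Q\big(j\in\mathcal J(\mathcal L_t)\big)+1-\mathbb E_Q\min\{\Xi_\tau(z_j),B\}.$$

The average over $j$ is at most $32Bd^2/N+3/10\le1/2$. By Step 3, the regret averaged over $j$ is at least $n\kappa\varepsilon/32=\kappa\sqrt{nW}/32$. Since $W=(d-1)\lambda/60000$, this proves Theorem 2. ∎

## 6 Conclusion and Future Work

We showed that linear cascading bandits with any position-dependent reward can be learned with leading regret $O(\rho\sqrt{dn\min\{d,\log m\}})$. For clicks and the standard exposure weights, this rate is optimal up to an absolute constant when the dimension, catalog and horizon are large enough.

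Our results concern regret only. We have not optimized the constants or measured the effect on empirical exposure metrics. Open questions include removing the additive warm-up term, finding the exact rate for small catalogs, and obtaining a running time polynomial in $K$ for all rewards.
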